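\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\Ball}{\mathsf B}
\newcommand{\ind}{\mathbf 1}
\newcommand{\algo}{\textsc{AutoBP}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}

\title{Streaming Belief Propagation without Side Information:\\ Exact Limits when Nodes Join and Leave}
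\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Community detection in a changing network calls for algorithms that do a bounded amount of local work per change. In the sparse stochastic block model with arriving nodes, such algorithms are known to be no better than guessing unless they receive side information. We show that this obstruction is transient once nodes also leave. In a sliding-window model with two communities, we determine the best accuracy of local streaming algorithms for every update radius. A version of streaming belief propagation comes arbitrarily close to it, with constant expected work per arrival, a constant number of bits per edge, and no side information. It needs $O(\log n)$ renewals of the population, and this order is necessary. Radius one succeeds exactly when the signal-to-noise ratio satisfies $\lambda>\sqrt3-1$, which is below the Kesten--Stigum threshold $\lambda=1$ of the current graph. With a large constant radius the threshold is $2-\sqrt2$. If the records of departed nodes are kept for a bounded number of renewals, the threshold is $1/2$, and the accuracy approaches that of the best algorithm that sees the entire history.
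\end{abstract}

\section{Introduction}

Community detection is the task of dividing the vertices of a network into groups with similar patterns of connection. For a fixed network, its limits are well understood in the sparse stochastic block model (SBM). Take two groups, with edge probability $a/n$ within a group and $b/n$ across. One can beat random guessing exactly when $\lambda=(a-b)^2/(2(a+b))$ exceeds one \cite{DKMZ,MNS15,Mas,MNS18}. The best accuracy is reached by belief propagation (BP), started from a rough estimate that is computed globally \cite{MNS16,YP}. Algorithms that only inspect bounded neighborhoods cannot dispense with this global step \cite{KMS}, unless they are given noisy labels as side information \cite{MX}.

Wu, Bateni, Linhares, de Almeida, Montanari, Norouzi-Fard and Tardos \cite{Wu} asked what can be achieved when the algorithm may do only a few local updates whenever a node joins or leaves. They studied a network that grows from empty to $n$ vertices, with updates confined to distance $R$ from each newcomer. Their answer matches the static one. Without side information every such algorithm is trivial. With side information, streaming BP does at least as well as offline BP of the same radius.

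No node ever leaves in that model. We study its simplest continuation: vertices keep arriving, and each departs after $n$ steps. The first $n$ steps are the model of \cite{Wu}, and at every later step the current graph is an ordinary SBM. A typical vertex still takes part in a bounded number of updates during its life. Nevertheless the conclusion is reversed. Our contributions are as follows.

\medskip\noindent\emph{Exact limits at every radius.} We identify the best long-run accuracy of local streaming algorithms of any given radius, with no restriction on their memory or computation. It is the reconstruction accuracy on an explicit random tree (Theorems \ref{thm:upper} and \ref{thm:main}). Every local algorithm is trivial during the first $cn\log n$ steps (Theorem \ref{thm:burn}).

\medskip\noindent\emph{An optimal algorithm without side information.} We give an algorithm, \algo, that is within any $\varepsilon$ of this accuracy at every step after $Cn\log n$. It turns random fluctuations into weak side information and feeds that to streaming BP. Its messages come from a finite alphabet, and it computes no global statistic of the data.

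\medskip\noindent\emph{Sharp thresholds and Bayes optimality.} Table \ref{tab} lists the resulting thresholds. Whenever radius one is non-trivial, it is strictly more accurate than every offline algorithm run on the current graph. With bounded retention of departed vertices, constant expected update time suffices to approach the Bayes accuracy given the entire history (Corollary \ref{cor}). For any number of assortative communities, the three conditions for local algorithms remain sufficient (Theorem \ref{thm:k}).

\begin{table}[ht]
\centering
\begin{tabular}{ll}\toprule
Class of algorithms & Non-trivial accuracy if and only if\\ \midrule
Unrestricted, current graph only (known) & $\lambda>1$\\
Local, radius one & $\lambda>\sqrt3-1\approx0.732$\\
Local, some constant radius & $\lambda>2-\sqrt2\approx0.586$\\
Local, some constant radius and retention & $\lambda>1/2$\\
Unrestricted, entire history & $\lambda>1/2$\\ \bottomrule
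\end{tabular}
\caption{Long-run thresholds for two communities without side information.}\label{tab}
\end{table}

Ghasemian et al.\ \cite{Gha} used the cavity method to predict thresholds in a different dynamic model, where the vertex set is fixed and labels change. Becchetti et al.\ \cite{Churn} studied flooding in random networks whose nodes live for $n$ steps. We know of no earlier exact limits for local community detection with arrivals and departures.

Several of our tools come from earlier work. On static graphs, linear iterations from a random start, with the constant direction removed, appear in \cite{AS,Place}. We remove that direction with a local form of von Neumann's unbiasing rule \cite{vN}. Our upper bound adapts the comparison with trees in \cite{MNS15} and the information-flow count in \cite{Wu}. To show that weak side information loses nothing, we follow the degradation argument of Yu and Polyanskiy \cite{YP}, which builds on \cite{EKPS}. The branches of our tree are dependent, so we give a complete proof of the version we need.

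The exact results concern two symmetric communities with known parameters. The constants in the algorithm depend on these parameters and on $\varepsilon$, and we have not tried to make them practical.

\section{Sliding-window stochastic block model}

Fix $k\ge2$ and distinct $a,b>0$. The vertices are the positive integers. Vertex $t$ arrives at step $t$ and leaves at step $t+n$. The labels $\tau_v$ are independent and uniform on $[k]$. Given the labels, each pair with $0<|u-v|<n$ is an edge independently, with probability $a/n$ if $\tau_u=\tau_v$ and $b/n$ otherwise. An edge is revealed when its later endpoint arrives. Nothing else is observed.

The \emph{history graph} $H(t)$ is the graph on $\{1,\dots,t\}$. The \emph{current graph} $G(t)$ is its restriction to $V(t)=(t-n,t]$. Thus $G(1),\dots,G(n)$ is the symmetric streaming SBM of \cite{Wu}, with vertices named by arrival time. Put
\[
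d=\frac{a+(k-1)b}{k},\qquad \theta=\frac{a-b}{kd},\qquad \lambda=d\theta^2 .
\]
Then $0<|\theta|<1$. The ratio called $\lambda$ in \cite{Wu} is $k$ times ours. Unless stated otherwise, $k=2$ and the labels are written $\pm1$.

\subsection{Definitions and notations}

At step $t\ge n$ an algorithm $\cA$ holds estimates $\hat\tau_v$ for $v\in V(t)$. Its accuracy is
\[
Q_{n,t}(\cA)=\E\Big[\max_{\pi}\frac1n\sum_{v\in V(t)}\ind\{\hat\tau_v=\pi(\tau_v)\}\Big],
\]
where $\pi$ ranges over permutations of the labels. For $k=2$ this gives $2Q_{n,t}-1=\E|n^{-1}\sum_v\tau_v\hat\tau_v|$. Algorithms know $n,a,b$ and, as in \cite{Wu}, the arrival times. Each vertex carries an independent uniform variable $\xi_v$ for randomization. We set $\sgn0=0$. Constants $c,C$ never depend on $n$ or $t$.

\section{Local streaming algorithms}

Fix integers $R,D\ge1$, the \emph{radius} and the \emph{retention}. The \emph{update ball} $\Ball(t)$ is the ball of radius $R$ around $t$ in the subgraph of $H(t)$ induced by $(t-Dn,t]$. When $D=1$, a vertex and its memory disappear on departure. When $D>1$, its record is kept for $(D-1)n$ further steps, during which it gains no edges.

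At step $t$ the vertices of $\Ball(t)$ pool what they know. Starting from $\cV_v^0=\{v\}$, let
\[
\cV_v^t=\bigcup_{w\in\Ball(t)}\cV_w^{t-1}\quad\text{if }v\in\Ball(t),\qquad \cV_v^t=\cV_v^{t-1}\quad\text{otherwise}.
\]
We call $\cV_v^t$ the \emph{cone} of $v$, and write $\cG_v^t$ for the subgraph of $H(t)$ that it induces.

\begin{definition}
An algorithm is \emph{$(R,D)$-local} if its estimate for $v$ at step $t$ is a function of $v$, $t$, $\cG_v^t$ and $(\xi_w)_{w\in\cV_v^t}$.
\end{definition}

For $t\le n$ this is the definition of an $R$-local streaming algorithm in \cite{Wu}. Say that an edge is \emph{refreshed} at time $s$ if both its ends lie in $\Ball(s)$. A self-avoiding path $v=v_0,v_1,\dots,v_\ell$ is \emph{causal} at time $t$ if its successive edges are refreshed at some times $t\ge t_1\ge\dots\ge t_\ell$. The cone consists of the endpoints of the causal paths from $v$ (Lemma \ref{lem:cone}).

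To describe the limit, measure time in units of $n$ steps and put the present at $0$. Let $\T$ be the following random tree. Its root $o$ has age $y\in[0,1]$ and arrival time $T_o=-y$. The arrival times of the children of a vertex $w$ form a Poisson process of intensity $d$ on $(T_w-1,T_w+1)$. The root has a uniform label, and labels pass from parent to child through the channel
\[
\Pi(i,j)=\theta\,\ind\{i=j\}+(1-\theta)/k .
\]
At time $T_w$ the update ball consists of the vertices joined to $w$ by a path of at most $R$ edges whose vertices all arrive in $(T_w-D,T_w]$. This defines refresh times and causal paths. Let $\cC$ be the cone of $o$ at time $0$. Set
\[
X=\lim_{r\to\infty}\E\big[\tau_o\mid \T,\ \text{labels of the vertices of $\cC$ at depth }r\big],\qquad \varphi(y)=\E_y|X| .
\]
The limit exists by reverse martingale convergence. Define
\[
\sQ_{R,D}=\frac12+\frac12\int_0^1\varphi(y)\,dy .
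\]
Define $\sQ_*$ in the same way with $\cC$ replaced by $\cC_*$, the component of $o$ among the vertices that have arrived by time $0$.

\begin{theorem}\label{thm:upper}
Every $(R,D)$-local algorithm satisfies
\[
\limsup_{n\to\infty}\ \sup_{t\ge n}Q_{n,t}(\cA)\le\sQ_{R,D}.
\]
Every algorithm, local or not, satisfies the same bound with $\sQ_*$.
\end{theorem}

The impossibility result of \cite{Wu} persists for a logarithmic number of renewals.

\begin{theorem}\label{thm:burn}
There is $c=c(a,b,R)>0$ such that every $(R,D)$-local algorithm satisfies
\[
\lim_{n\to\infty}\ \sup_{n\le t\le cn\log n}Q_{n,t}(\cA)=\frac12 .
\]
\end{theorem}

\section{Streaming belief propagation without side information}

One might try to start BP from noise and wait. Heuristically, the difficulty is that a bias shared by all messages is multiplied by $\theta$ along each edge, while a correlation with the labels is multiplied by $\theta^2$. The useless bias therefore grows faster than the signal. Our algorithm cancels this bias at regular intervals, at the cost of a constant factor in the signal. Between cancellations it amplifies the signal by a larger factor.

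Let $n'=\lfloor n/3\rfloor$. An \emph{instance} of our message-passing routine has a starting time $t_0$, a rule $(\psi_0,\psi)$ and an integer cap $K$. It ignores all vertices $v\le t_0$. Its first $n'$ vertices are \emph{seeds} and carry bits $x_v=\pm1$. For its other vertices it uses $x_v=0$. A message $w\to u$ is stored at $u$ and is updated by
\begin{equation}\label{eq:msg}
\begin{aligned}
N_{w\to u}&\gets\min\Big\{K+1,\ 1+\sum_{c\in\partial w\setminus u}N_{c\to w}\Big\},\\
M_{w\to u}&\gets\ind\{N_{w\to u}\le K\}\Big(\psi_0x_w+\sum_{c\in\partial w\setminus u}\psi(M_{c\to w})\Big).
\end{aligned}
\end{equation}
Here $\partial w$ includes departed neighbors, whose last messages $w$ keeps. The pair $(N_w,M_w)$ is given by the same formulas with all of $\partial w$. We use two rules:
\[
\text{linear: }\ \psi_0=1,\ \psi(M)=\theta M;\qquad
\text{BP: }\ \psi_0=\artanh m_*,\ \psi(M)=\artanh(\theta\tanh M).
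\]
The schedule in Algorithm \ref{alg:sweep} is that of \cite{Wu}, with the inward pass extended to the whole ball.

\begin{algorithm}[ht]
\caption{Update of one instance when vertex $t$ arrives}\label{alg:sweep}
\begin{algorithmic}[1]
\State In the graph of the instance, find the update ball of $t$ and its breadth-first tree, breaking ties by arrival time.
\State For $r=R,\dots,1$, apply \eqref{eq:msg} from each vertex at depth $r$ to its parent.
\State For $r=1,\dots,R$, apply \eqref{eq:msg} to each vertex at depth $r$ from its parent.
\end{algorithmic}
\end{algorithm}

\algo\ has integer parameters $L\ge2$ and $J,K,K'\ge1$, and real parameters $\kappa\in(0,1/2]$ and $m_*\in(0,1)$. \emph{Phase} $j\ge0$ consists of the steps $(jLn,(j+1)Ln]$. Let $S_j$ be its first $n'$ vertices, $A'_j$ its last $n'$ vertices, and $A_j$ the $n'$ vertices just before $A_j'$. Put $A_{-1}=A'_{-1}=\emptyset$. The consecutive blocks $A_{j-1},A'_{j-1},S_j$ fit in one window.

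\begin{algorithm}[ht]
\caption{\algo, step $t$ in phase $j$}\label{alg:main}
\begin{algorithmic}[1]
\If{$t$ is the first step of the phase}
\State Replace the \emph{pilot} by a new instance with the linear rule and cap $K$.
\State If $J$ divides $j$, start a \emph{decoder} with the BP rule and cap $K'$. Keep the two newest decoders.
\EndIf
\If{$t\in S_j$}
\State If $t$ has exactly one neighbor $u\in A_{j-1}$ and exactly one neighbor $w\in A'_{j-1}$, and $r_w=-z_u$, set $x_t=z_u$. Otherwise let $x_t$ be a fair sign.
\EndIf
\State Run Algorithm \ref{alg:sweep} for the pilot and for each decoder.
\State If $t\in A_j$, draw $z_t\in\{\pm1\}$ with mean $\kappa\sgn(\theta M_t)$, where $M_t$ comes from the pilot.
\State If $t\in A'_j$, set $r_t=z_u$ if $t$ has exactly one neighbor $u\in A_j$, and $r_t=0$ otherwise.
\State The estimate at $v$ is $\sgn M_v$ from the older decoder, or a fair sign if $M_v=0$.
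\end{algorithmic}
\end{algorithm}

A new seed compares two bits from $A_{j-1}$. One has traveled along one edge and the other along two. They have the same bias, which cancels. Their correlations with the seed's label carry the factors $\theta$ and $\theta^2$, which do not cancel.

Because of the caps, messages take finitely many values. At most three instances run at once. So the algorithm stores $O(1)$ bits per edge and per vertex, apart from the graph itself, and does $O(1)$ expected work per arrival.

\begin{theorem}\label{thm:main}
For all $R,D\ge1$ and $\varepsilon>0$ there are a constant $C$ and parameters, independent of $n$, for which \algo\ is $(R,D)$-local and
\[
\liminf_{n\to\infty}\ \inf_{t\ge Cn\log n}Q_{n,t}(\algo)\ \ge\ \sQ_{R,D}-\varepsilon .
\]
\end{theorem}

By Theorems \ref{thm:upper} and \ref{thm:burn}, both the accuracy and, when $\sQ_{R,D}>1/2$, the order of the waiting time are optimal.

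\section{Recovery thresholds}

Let $\sQ_{\rm stat}$ be the reconstruction accuracy, defined as above, on a Galton--Watson tree with Poisson$(d)$ offspring. It bounds the asymptotic accuracy of every algorithm that sees only $G(t)$ \cite[Theorem 2.8]{MNS16}, and it exceeds $1/2$ exactly when $\lambda>1$ \cite[Section 2.5]{MNS16}.

\begin{theorem}\label{thm:thr}
The following hold.
\begin{enumerate}
\item $\sQ_{1,1}>1/2$ if and only if $\lambda>\sqrt3-1$. In that case $\sQ_{1,1}>\sQ_{\rm stat}$.
\item $\sQ_{R,1}>1/2$ for some $R$ if and only if $\lambda>2-\sqrt2$.
\item $\sQ_*>1/2$ if and only if $\lambda>1/2$. Moreover $\lim_{R\to\infty}\sQ_{R,R}=\sQ_*$.
\end{enumerate}
\end{theorem}

The range in the first part includes values $d<1$, for which the current graph has no giant component. Combining the third part with Theorems \ref{thm:upper} and \ref{thm:main} gives the following.

\begin{corollary}\label{cor}
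For every $\varepsilon>0$ there are constants $R,C$ such that \algo\ with $D=R$ and suitable parameters satisfies
\[
\limsup_{n\to\infty}\ \sup_{t\ge Cn\log n}\Big(\sup_{\cA}Q_{n,t}(\cA)-Q_{n,t}(\algo)\Big)\le\varepsilon,
\]
where $\cA$ ranges over all algorithms with access to $H(t)$.
\end{corollary}

For more communities we prove non-trivial recovery, but do not determine the optimal accuracy.

\begin{theorem}\label{thm:k}
Let $k\ge2$ and $a>b>0$. Suppose that $\sQ_{R,D}>1/2$ in the two-community model with the same $d$ and $\theta$. (For example, take $R=D=1$ and $\lambda>\sqrt3-1$.) Then some $(R,D)$-local algorithm with the same resource bounds as \algo\ satisfies, for some $C$,
\[
\liminf_{n\to\infty}\ \inf_{t\ge Cn\log n}Q_{n,t}(\cA)>1/k .
\]
\end{theorem}

\appendix

\section{Definitions and technical lemmas}

This section applies to every $k$. Put $\bar a=\max(a,b,1)$. For $\Delta\in[1,\infty]$, let $\T^\Delta$ be the component of $o$ among the vertices of $\T$ that arrive in $(-\Delta,0]$. Let $\cC^\Delta$ be the cone computed in $\T^\Delta$. It increases with $\Delta$, and $\cC^\infty=\cC$.

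\begin{lemma}\label{lem:tree}
Let $u,v\in V(t)$ be distinct, and consider their balls of radius $\rho$ in $H(t)$.
\begin{enumerate}
\item For fixed $\rho$, the sizes of the balls have bounded moments. There is $c_0=c_0(a,b)>0$ such that, uniformly in $t,u,v$ and $\rho\le c_0\log n$, with probability $1-o(1)$ the balls induce two disjoint trees with at most $n^{1/4}$ vertices in all.
\item Fix $\rho$ and mark each vertex $w$ by $\tau_w$ and $(w-t)/n$. If $t/n\to\Delta$ and the rescaled ages of $u,v$ converge in $[0,1)$, the marked balls converge jointly in law to independent balls in $\T^\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the labels and explore breadth first. The exploration is dominated by a branching process with ${\rm Bin}(2n,\bar a/n)$ offspring. This gives the moments, and expected size $O(n^{1/8})$ for small $c_0$. While at most $n^{1/4}$ vertices have been found, an extra edge among them has total probability $O(n^{-1/2})$.

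On bounded intervals, the empirical measure of rescaled times and labels converges to Lebesgue measure times the uniform law. Hence the new neighbors with label $j$ of an explored vertex with label $i$ converge to a Poisson process of intensity $d\,\Pi(i,j)$ on the allowed interval. These limits are independent for different explored vertices.
\end{proof}

Whether a given path in a tree is causal depends only on the vertices within distance $R$ of it, through finitely many inequalities between arrival times. In the limit these almost surely have no accidental ties. So part 2 also gives convergence of the cones up to any fixed depth.

\begin{lemma}\label{lem:cone}
The set $\cV_v^t$ consists of the endpoints of the causal paths from $v$. Deleting edges that have an end outside $\cV_v^t$ leaves $\cG_v^t$ unchanged. An algorithm that at each step $s$ reads and rewrites only the memories in $\Ball(s)$, and obtains $\hat\tau_v$ from the memory of $v$, is $(R,D)$-local.
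\end{lemma}

\begin{proof}
Any two vertices of $\Ball(s)$ are joined by edges refreshed at time $s$, and erasing loops preserves the order of refresh times. The first claim follows by induction on $t$.

Call $(w,s)$ relevant if some causal path from $v$ to $w$, possibly empty, has all its times in $(s,t]$. Suppose $(w,s)$ is relevant. If $w\notin\Ball(s)$, this remains so after the deletion, and $(w,s-1)$ is relevant. If $w\in\Ball(s)$, then $(w',s-1)$ is relevant for all $w'\in\Ball(s)$. That ball then lies in $\cV_v^t$ and is unchanged by the deletion. By induction on $s$, neither $\cV_w^s$ nor the memory of $w$ at step $s$ changes for relevant $(w,s)$. Taking $(w,s)=(v,t)$ proves the second claim. Deleting all edges outside $\cG_v^t$ proves the third.
\end{proof}

The next lemma is a quantitative form of the argument for Theorem 1 of \cite{Wu}.

\begin{lemma}\label{lem:speed}
Let $\ell=2Rj$. The probability that the ball of radius $\ell+R$ around $v$ is a tree, and that $v$ has a causal path of length $\ell$ with all times in $[t-\Delta n,t]$, is at most $(C_1(\Delta+1))^j/j!$, where $C_1=C_1(a,b,R)$. In particular $\cC^\Delta$ is almost surely finite for $\Delta<\infty$.
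\end{lemma}

\begin{proof}
For $1\le i\le j$, take the center of the update ball that refreshes edge number $2Ri$ of the path. In the tree, this center is attached by a path of at most $R-1$ edges to some $v_h$ with $2Ri-R\le h\le2Ri+R-1$. These ranges are disjoint and exclude $0$. So the centers are distinct, differ from $v$, and form a decreasing sequence in $[t-\Delta n,t]$.

The path with its attachments has at most $(2R^2)^j$ shapes, and at most $3Rj$ vertices besides $v$. There are at most $((\Delta+1)n)^j/j!$ choices for the centers, and at most $2n$ choices for each other vertex given its parent. Each vertex besides $v$ needs one edge, of conditional probability at most $\bar a/n$. This gives the bound with $C_1=2R^2(2\bar a)^{3R}$. It passes to $\T^\Delta$ by Lemma \ref{lem:tree}, and tends to $0$ as $j\to\infty$.
\end{proof}

\section{Analysis of local streaming algorithms}

Condition on the variables $\xi$, so that the algorithm is deterministic. For independent uniform $u,v\in V(t)$,
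\begin{equation}\label{eq:pair}
(2Q_{n,t}-1)^2\le\E[\tau_u\hat\tau_u\tau_v\hat\tau_v].
\end{equation}
Let $\rho\le c_0\log n$. Reveal the status of every pair that has an end at distance less than $\rho$ from $\{u,v\}$. Using this information, choose a set $U\supseteq\{u,v\}$ of vertices within distance $\rho$. Then reveal all labels outside $U$, and all pairs with both ends outside $U$. Write $\cD$ for everything revealed, and $U_\rho$ for the vertices of $U$ at distance exactly $\rho$.

\begin{lemma}\label{lem:post}
With probability $1-o(1)$, the law of $\tau_U$ given $\cD$ is within $o(1)$ in total variation of the following law: run independent broadcast processes on the two explored trees, and condition on the labels of their vertices outside $U$. Moreover, for a local algorithm,
\begin{equation}\label{eq:post}
\E[\tau_u\hat\tau_u\tau_v\hat\tau_v]\le\E\big|\E[\tau_u\tau_v\mid\cD]\big|+2\,\P\big(U_\rho\cap(\cV_u^t\cup\cV_v^t)\ne\emptyset\big).
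\end{equation}
\end{lemma}

\begin{proof}
Each decision to reveal depends only on what was revealed before. Hence the posterior of $\tau_U$ is proportional to the product of the likelihoods of the revealed pairs. On the event in Lemma \ref{lem:tree}(1), the revealed edges that meet $U$ are tree edges, and their factors give the stated broadcast law.

A non-edge $ww'$ with $|w-w'|<n$ contributes a constant times $\exp(-d\theta\tau_w\tau_{w'}/n+O(n^{-2}))$. By Hoeffding's inequality, with probability $1-o(1)$ the labels sum to at most $n^{2/3}$ in absolute value on every interval of length at most $2n$ within the last $(\rho+2)n$ steps. Changing or omitting the at most $n^{1/4}$ explored labels keeps these sums $O(n^{2/3})$. So the non-edges at a vertex of $U\setminus U_\rho$ contribute a constant times $\exp(O(n^{-1/3}))$, uniformly in $\tau_U$. A vertex of $U_\rho$ lies in at most $n^{1/4}$ revealed pairs. In total the non-edges contribute a constant times $\exp(O(n^{-1/12}))$, which proves the first claim.

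Every unrevealed pair meets $U_\rho$. Declare all these pairs non-edges and run the algorithm. The resulting estimates are $\cD$-measurable. By Lemma \ref{lem:cone} they equal $\hat\tau_u,\hat\tau_v$ unless one of the two cones meets $U_\rho$. This gives \eqref{eq:post}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

It suffices to treat sequences with $t/n\to\Delta\in[1,\infty]$. Fix $r\ge1$ and take $\rho=r+R$. The explored trees determine which of their paths of length $r$ from the roots are causal. Let $U$ consist of all explored vertices except the endpoints of these paths and their descendants.

No tree path from a root to $U_\rho$ is causal. Take $\ell=2Rj\ge\rho$, and suppose that the balls of radius $\ell+R$ are disjoint trees. A causal path from $u$ or $v$ to some $w\in U_\rho$ must then be longer than $\ell$. All its times are at least $w\ge t-(\rho+1)n$. Apply Lemmas \ref{lem:tree} and \ref{lem:speed}, letting $n\to\infty$ and then $j\to\infty$. The last term of \eqref{eq:post} tends to $0$.

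Let $X^{(r)}$ be the posterior mean of $\tau_o$ given the labels of $\cC$ at depth $r$. By Lemmas \ref{lem:post} and \ref{lem:tree}, and since $\cC^\Delta\subseteq\cC$, the other term of \eqref{eq:post} has limit at most $(\int_0^1\E_y|X^{(r)}|\,dy)^2$. Use \eqref{eq:pair} and let $r\to\infty$.

For an unrestricted algorithm take $\rho=r$, and let $U$ be the vertices at distance less than $r$. Then $\cD$ contains all of $H(t)$, and the same computation gives $\sQ_*$.\qed

\subsection{Proof of Theorem \ref{thm:burn}}

Put $\Delta=c\log n$, $j=\lceil2eC_1(\Delta+1)\rceil$ and $\rho=2Rj+R$. Choose $c$ so small that $\rho\le c_0\log n$ for large $n$. Let $U$ consist of all explored vertices. By Lemmas \ref{lem:tree} and \ref{lem:speed}, the cones meet $U_\rho$ with probability at most $2\cdot2^{-j}+o(1)$. By Lemma \ref{lem:post}, $\E[\tau_u\tau_v\mid\cD]\to0$ in probability. Now apply \eqref{eq:pair} and \eqref{eq:post}.\qed

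\section{Analysis of reconstruction on the cone}

Here $k=2$. We show that weak, distant seeds are as useful as exact, distant labels.

\subsection{Comparison of posterior means}

For symmetric random variables in $[-1,1]$, write $Z\succeq Z'$ if $\E|Z-q|\ge\E|Z'-q|$ for all real $q$. By symmetry this is equivalent to
\[
\E(|Z|\vee q)\ge\E(|Z'|\vee q)\qquad\text{for all }q\in[0,1].
\]
The order is preserved by scaling. By Jensen's inequality, extra observations increase a posterior mean in this order, and
\begin{equation}\label{eq:base}
\E|Z|\ge s\quad\Longrightarrow\quad Z\succeq sZ'\ \text{ for every }Z' .
\end{equation}
Suppose two observations of a uniform sign are conditionally independent, with posterior means $Z$ and $Z'$. By Bayes' rule, the posterior mean given both has the law $Z\oplus Z'$ defined by
\[
\E f(Z\oplus Z')=\E\Big[(1+ZZ')\,f\Big(\frac{Z+Z'}{1+ZZ'}\Big)\Big],
\]
where $Z,Z'$ are independent on the right. This operation is associative, commutative and linear in each law. The following facts are known; the second is the key step of the stringy tree lemma of \cite{EKPS}.

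\begin{lemma}\label{lem:order}
The operation $\oplus$ preserves $\succeq$. For $s\in[0,1]$,
\[
\bigoplus_i(sZ_i)\succeq s\bigoplus_iZ_i,\qquad\qquad \E\Big(\bigoplus_iZ_i\Big)^2\le\sum_i\E Z_i^2 .
\]
\end{lemma}

\begin{proof}
We have $\E|Z\oplus Z'-q|=\E|Z+Z'-q(1+ZZ')|$. The expression inside is affine in $Z$, which proves monotonicity. By induction it suffices to prove the other claims for two terms. Condition on $|Z|=x$ and $|Z'|=x'$, take $q\ge0$, and put
\[
\Gamma(c)=\max\{s(x+x'),\,q(1+c)\}+\max\{s|x-x'|,\,q(1-c)\}.
\]
We need $\Gamma(s^2xx')\ge\Gamma(xx')$. The function $\Gamma$ is a maximum of four sums, and only $q(1+c)+s|x-x'|$ increases with $c$. At $c=xx'$ this sum cannot strictly exceed the other three, because $(x+x')(1-xx')\ge|x-x'|(1+xx')$. This proves the second claim. The conditional second moment of $Z\oplus Z'$ is $(x^2+x'^2-2x^2x'^2)/(1-x^2x'^2)$, or $1$ if $xx'=1$. This is at most $x^2+x'^2$.
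\end{proof}

\subsection{Decoupling the branches}

An arrival in one branch can refresh edges in another, so the branches of $\cC$ are dependent. We condition on just enough to separate them. Let $\T_w$ be the subtree at $w$, and put
\[
\Lambda_w=\{(T_u,\dist(u,w)):\ u\in\T_w,\ \text{the update ball of $u$ contains }w\}.
\]
This is a function of $\T_w$. It consists of $(T_w,0)$ and the pairs $(t,i+1)$ such that $(t,i)\in\Lambda_c$ for a child $c$, with $i<R$ and $T_w\le t<T_w+D$. Call a child \emph{quiet} if it contributes no pair. A quiet child is older than its parent.

Let $\cS_h$ be generated by the tree up to depth $h$, with its arrival times, and by the sets $\Lambda_w$ at depth $h$. The recursion above shows that $\cS_h\subseteq\cS_{h+1}$. For $w$ at depth $h$ we have two properties.
\begin{enumerate}
\item[(a)] Given $\cS_h$, the subtrees at depth $h$ are independent, since we condition on a separate function of each. The event $w\in\cC$ belongs to $\cS_h$, and $\cC\cap\T_w$ is determined by $\cS_h$ and $\T_w$. Indeed, a ball leaves a subtree through its root, at a time and distance recorded in $\Lambda$.
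\item[(b)] Given $\cS_h$, the subtrees of the quiet children of $w$, with times shifted by $-T_w$, form a Poisson process with a fixed intensity. This is Poisson thinning, since $\Lambda_w$ depends only on $T_w$ and the other children. Which children are quiet is determined by $\cS_{h+1}$.
\end{enumerate}
For $w\in\cC$, define $X_w$ in the same way as $X$, using $\cC\cap\T_w$. By (a) and the linearity of $\oplus$, conditionally on $\cS_{h+1}$ it has the law $\bigoplus_c\theta X_c$, where $c$ runs over the children of $w$ in $\cC$.

For a child $c$ older than $w$, compute the cone of $c$ at time $T_w$ using $\T_c$ alone. Let $X'_c$ be its limiting posterior mean. The edge $wc$ is refreshed at time $T_w$. So if $w\in\cC$, this cone lies in $\cC$, and $X_c\succeq X'_c$ given the tree. The cones of the older children are a Poisson$(d)$ number of independent copies of $\cC$ with uniform root age. This yields a third property.
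\begin{enumerate}
\item[(c)] If $\sQ_{R,D}>1/2$, then $\varphi(0)>0$, and quiet children with $X'_c\ne0$ have positive intensity.
\end{enumerate}
For the last assertion, condition on the component of $c$ among the vertices of $\T_c$ that arrive before $T_w$. This component and its labels determine $X'_c$. With positive probability, none of its finitely many vertices within distance $R$ of $c$ has a child arriving after $T_w$. In that case $c$ is quiet.

Properties (a)--(c) also hold for $\cC_*$. In that case $\cS_h$ is the tree up to depth $h$, every older child counts as quiet, and $X'_c$ is defined by the component just described.

\begin{lemma}\label{lem:gain}
Consider $\cC$ with $\sQ_{R,D}>1/2$, or $\cC_*$ with $\sQ_*>1/2$. For $s_0,\eta>0$ there is $\iota>0$ with the following property. Let $w$ be a cone vertex at depth $h$. For each child $c$ in the cone, let $Y_c$ be the posterior mean of $\tau_c$ from observations in $\T_c$ whose positions are determined by $\cS_{h+1}$ and $\T_c$. Let $Y_w$ be the posterior mean of $\tau_w$ from all these observations. Suppose $s\in[s_0,1]$ and $Y_c\succeq sX_c$ given $\cS_{h+1}$ for every such $c$. Then $Y_w\succeq sX_w$ given $\cS_h$. If $s\le1-3\eta$, then also $Y_w\succeq(s+\iota)X_w$ given $\cS_h$.
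\end{lemma}

\begin{proof}
Given $\cS_{h+1}$, put $Z=\bigoplus_c s\theta X_c$. By (a) and Lemma \ref{lem:order}, $Y_w\succeq Z\succeq sX_w$. Averaging gives the first claim.

Let $X'$ have the law of $X'_c$ for a quiet child. By (c) it is not identically zero. By the law of large numbers, many independent copies of a non-trivial observation determine a sign with probability close to one. So we can choose $\nu$ such that the $\oplus$-sum of $\nu$ copies of $s_0\theta X'$ has mean absolute value at least $1-\eta$.

Let $E$ be the event that $w$ has exactly $\nu$ quiet children. By (b), $E\in\cS_{h+1}$, and $\P(E\mid\cS_h)$ is a constant $p>0$. Keeping only the quiet children and using $sX_c\succeq s_0X'_c$, we get $\E[\,|Z|\mid\cS_h,E]\ge1-\eta$. On $E^c$ we still have $Z\succeq sX_w$. Therefore
\[
\E[\,|Y_w|\vee q\mid\cS_h]\ \ge\ \E[\,s|X_w|\vee q\mid\cS_h]+p\,\big(1-\eta-(s\vee q)\big).
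\]
Take $\iota=p\eta$. For $q\le s+\iota\le1-2\eta$ the last term is at least $\iota$, and replacing $s$ by $s+\iota$ raises $s|X_w|\vee q$ by at most $\iota$. For $q>s+\iota$ we have $(s+\iota)|X_w|\vee q=q$, so the required inequality is immediate.
\end{proof}

\subsection{Weak seeds suffice}

Call a vertex of $\T^\Delta$ a seed if it arrives in $(-\Delta,-\Delta+1/3]$. Give the seeds conditionally independent signs with $\E[x_w\mid\tau_w]=m\tau_w$. Let $Y^{\Delta,m}$ be the posterior mean of $\tau_o$ given the tree and the signs of the seeds in $\cC^\Delta$.

\begin{lemma}\label{lem:robust}
Suppose $\sQ_{R,D}>1/2$. For $m\in(0,1]$ and $\eta>0$ there is $\Delta_0$ such that $\E_y|Y^{\Delta,m}|\ge(1-3\eta)\varphi(y)$ for all finite $\Delta\ge\Delta_0$ and all $y\in[0,1]$.
\end{lemma}

\begin{proof}
Fix an integer $h_{\max}>\Delta$. Explore $\cC$ from the root. Stop at any vertex that arrives by time $-\Delta+D+1$, and call it \emph{early}. Stop also at any other vertex of depth $h_{\max}$, and call it \emph{deep}. All explored vertices arrive after $-\Delta+D$. Update balls at such times contain only vertices that arrive after $-\Delta$, so all explored vertices lie in $\cC^\Delta$.

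Observe the label of each deep vertex. Below each early vertex, observe the seeds reached by paths with decreasing arrival times. These seeds lie in $\cC^\Delta$, because an edge is refreshed when its later end arrives. For explored $w$, let $Y_w$ be the posterior mean of $\tau_w$ from the observations in $\T_w$.

Let $w$ be early, at depth $h$. Put $i=D+2$ and $\Delta'=T_w+\Delta\in(D,D+1]$. Consider children of $w$ whose subtree is a bare path of $i$ vertices, where each of the $i$ steps from $w$ goes back in time by an amount in $[(\Delta'-1/3)/i,\Delta'/i)$. Such a child is quiet, and its path ends at a seed. These children have intensity $\alpha=(de^{-2d}/(3i))^i$. By (b),
\[
\E[\,|Y_w|\mid\cS_h]\ge s_0:=(1-e^{-\alpha})\,m|\theta|^i .
\]
The same bound holds at deep vertices. By \eqref{eq:base}, $Y_w\succeq s_0X_w$ given $\cS_h$ wherever we stopped. By Lemma \ref{lem:gain} and backward induction on the depth, it holds at every explored vertex.

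We never stop at depth $h\le\Delta-D-3$. On each of these levels, Lemma \ref{lem:gain} raises the factor by $\iota$ until it exceeds $1-3\eta$. Neither $s_0$ nor $\iota$ depends on $\Delta$, $y$ or $h_{\max}$. Hence $\E_y|Y_o|\ge(1-3\eta)\varphi(y)$ for large $\Delta$.

When there is no deep vertex, $Y_o$ uses only seeds of $\cC^\Delta$. Since $\cC^\Delta$ is finite, the probability of a deep vertex tends to $0$ as $h_{\max}\to\infty$.
\end{proof}

\section{Analysis of streaming belief propagation without side information}

The algorithm is $(R,D)$-local by Lemma \ref{lem:cone}, and its expected work is bounded by Lemma \ref{lem:tree}. The accuracy claim of Theorem \ref{thm:main} is trivial if $\sQ_{R,D}=1/2$, so assume $\sQ_{R,D}>1/2$. Sections \ref{sec:inst} and \ref{sec:phase} apply to every $k$.

\subsection{One instance}\label{sec:inst}

A \emph{seed channel} is a vector $\chi\in[-1,1]^k$. Under $\chi$, given the labels, the seed bits are independent of one another and of the graph of the instance, with $\E[x_w\mid\tau_w]=\chi(\tau_w)$. For a vector $\chi$, let $\bar\chi$ be its average and put
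\[
\chi^\circ=\chi-\bar\chi,\qquad \|\chi\|=\tfrac12(\max\chi-\min\chi).
\]

\begin{lemma}\label{lem:inst}
For an instance with cap $K$, the pair $(N_v,M_v)$ is determined by the ball of radius $K+2R+1$ around $v$ in its graph, with arrival times and seed bits. Suppose this ball is a tree. Then $N_v\le K$ exactly when the cone of $v$ in that graph has at most $K$ vertices. In that case the linear rule gives $M_v=\sum_w\theta^{\dist(v,w)}x_w$, summed over the cone. For $k=2$, the BP rule makes $\tanh M_v$ the posterior mean on the cone for seeds of correlation $m_*$.

Moreover $\E_\chi[\sgn M_v\mid\tau_v=i]$ is a polynomial in $\chi$ of degree at most $K$, with bounded coefficients and no constant term. If $(t-t_0)/n$ and $(t-v)/n$ converge in $[1,\infty)$ and $[0,1)$, its coefficients converge to those of the corresponding polynomial on the limiting tree.
\end{lemma}

\begin{proof}
Unroll \eqref{eq:msg}, replacing each message by the formula of its last update. This gives a finite computation tree, and $N_v$ is its size capped at $K+1$. So only its first $K$ levels matter. The updates of an edge are determined by the graph within distance $2R$ of it. This proves the first claim.

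On a tree, the two passes compute each message in the ball after all the messages in the ball on which it depends. A message on an edge outside the ball dates from the last refresh of that edge. Unrolling therefore follows each edge at its latest admissible refresh time, and produces exactly the cone. The formulas for $M_v$ follow by induction, using Bayes' rule for BP.

Given the graph, $\sgn M_v$ is an odd function of at most $K$ seed bits. Given also the labels, these bits have density $\prod_w(1+x_w\chi(\tau_w))$ with respect to fair signs. This gives the polynomial. It converges pointwise on $[-1,1]^k$ by Lemma \ref{lem:tree}, and hence coefficientwise.
\end{proof}

For the pilot, with $M_u$ evaluated when $u$ arrives, define
\[
\Phi_n(\chi)(i)=\frac1{n'}\sum_{u\in A_j}\E_\chi[\sgn M_u\mid\tau_u=i].
\]
This does not depend on $j$. It converges coefficientwise to a polynomial map $\Phi$, computed on $\cC^\Delta$ with root age $0$ and $\Delta$ uniform on $(L-2/3,L-1/3)$. For centered $\chi$ we have $\E[\chi(\tau_w)\mid\T,\tau_o]=\theta^{\dist(o,w)}\chi(\tau_o)$. Expanding the density to first order gives, for centered $\chi$,
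\begin{equation}\label{eq:gamma}
\Phi(\chi)=\gamma\chi+O(\|\chi\|^2),\qquad
\gamma=\E\Big[\ind\{|\cC^\Delta|\le K\}\Big|\sum_{w\in\cC^\Delta}\theta^{\dist(o,w)}x_w\Big|\Big].
\end{equation}
In $\gamma$ the seed bits are fair signs, so $\gamma$ does not depend on $k$. For $k=2$ and $\chi(i)=mi$, write $\Phi(\chi)^\circ(i)=\Psi(m)\,i$. Then $\Psi$ is an odd polynomial with $\Psi'(0)=\gamma$.

\begin{lemma}\label{lem:amp}
The parameters $L,K$ can be chosen so that $\gamma$ is as large as desired and, for some $c_1>0$,
\[
|\Psi(m)|\le\gamma m-c_1m^3\qquad\text{for all }m\in[0,1].
\]
\end{lemma}

\begin{proof}
For a fixed finite cone $\mathcal T$ with its seeds, let $f_{\mathcal T}(m)$ be the mean absolute posterior mean of the root when the seeds have correlation $m$. With $x$ uniform,
\[
f_{\mathcal T}(m)=\E_x\Big|\E_\tau\Big[\tau_o\prod_w(1+mx_w\tau_w)\Big]\Big| .
\]
So $f_{\mathcal T}(m)/m\to\gamma_{\mathcal T}:=\E_x|\sum_w\theta^{\dist(o,w)}x_w|$ as $m\to0$. Applying Lemma \ref{lem:order} from the leaves to the root gives $f_{\mathcal T}(sm)\ge sf_{\mathcal T}(m)$ for $s\in[0,1]$. Hence $f_{\mathcal T}(m)\le\gamma_{\mathcal T}m$.

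Fix a small $m$. By Lemma \ref{lem:robust}, choose $L$ with $\E_0|Y^{\Delta,m}|\ge\varphi(0)/2$ for all $\Delta\ge L-1$. Choose $K\ge L+5$ with $\P_0(|\cC^L|>K)\le\varphi(0)/4$. Then $\gamma\ge\varphi(0)/(4m)$, which is as large as desired by (c).

No estimator has correlation larger than $f_{\mathcal T}$ in absolute value, so $|\Psi(m)|\le\E[\ind\{|\mathcal T|\le K\}f_{\mathcal T}(m)]$ for every $m\in[0,1]$. With positive probability the cone is a path of $L+1$ edges without seeds, followed by three seed leaves attached to its end. For that cone the majority is optimal, and
\[
f_{\mathcal T}(m)=|\theta|^{L+1}\big(3|\theta|m-|\theta|^3m^3\big)/2 .
\]
Averaging over cones gives the bound.
\end{proof}

\subsection{From one phase to the next}\label{sec:phase}

Put $p_0=(d/3)e^{-d/3}$ and $g=p_0^3\,\theta(1-\theta)/2\ne0$. Fix $L,K$ as in Lemma \ref{lem:amp} with $\gamma\ge4/|g|$. For $\delta\in(0,1]$, to be chosen later, set
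\[
\kappa=\frac{1+\delta}{|g|\gamma}\le\frac12,\qquad F_n(\chi)=|g|\kappa\,\Phi_n(\chi)^\circ .
\]
Let $\cF_j$ contain all labels, edges and coins before phase $j$. Given $\cF_j$, the pairs $(\tau_v,x_v)$ for $v\in S_j$ are independent and identically distributed. The bits are computed from edges to the previous phase, which instances started in phase $j$ ignore. So these instances see an $\cF_j$-measurable seed channel $\chi_j$.

\begin{lemma}\label{lem:step}
We have $\chi_{j+1}=F_n(\chi_j)+e_{j+1}$ with $\E[|e_{j+1}|^2\mid\cF_j]\le C/n$. In particular $\bar\chi_{j+1}=\bar e_{j+1}$. There is $C_0$ such that for every $B$ there is $c_B>0$ with
\[
\P\big(\|\chi_{j+1}\|\ge Bn^{-1/2},\ |\bar\chi_{j+1}|\le C_0n^{-1/2}\ \big|\ \cF_j\big)\ge c_B
\]
for all large $n$.
\end{lemma}

\begin{proof}
For a function $f$ on $A_j$ or on $A'_j$, put $f^\sharp(i)=(k/n')\sum_{u:\tau_u=i}f_u$. Let $\omega=|1^\sharp-1|+1/n$ for the block $A_j$, and define $\omega'$ likewise for $A'_j$. Both have mean square $O(1/n)$. A vertex of $A_j'\cup S_{j+1}$ with label $i$ has $u$ as its only neighbor in $A_j$ with probability
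\[
\frac{p_0k}{n'}\,\Pi(i,\tau_u)\,(1+O(\omega)).
\]
The analogous formula holds for neighbors in $A'_j$.

Condition on everything up to the end of $A_j$. The pairs $(\tau_w,r_w)$ for $w\in A'_j$ are then independent, so
\[
r^\sharp=p_0\,\Pi z^\sharp+{\rm err},\qquad |r|^\sharp=p_0+{\rm err}.
\]
Here each ${\rm err}$ has conditional mean square at most $C(\omega^2+1/n)$. When a vertex of $S_{j+1}$ has unique neighbors $u$ and $w$ in the two blocks, its bit has mean $(z_u|r_w|-r_w)/2$. Otherwise it has mean $0$. With coordinatewise products,
\begin{align}
\chi_{j+1}&=\frac{p_0^2}{2}\Big((\Pi z^\sharp)(\Pi|r|^\sharp)-\Pi r^\sharp\Big)+O(\omega+\omega')\notag\\
&=\frac{p_0^3}{2}(\Pi-\Pi^2)z^\sharp+{\rm err}=g\,(z^\sharp)^\circ+{\rm err}.\label{eq:hand}
\end{align}

Next, $\E[z^\sharp\mid\cF_j]=\kappa\sgn(\theta)\Phi_n(\chi_j)$. Given $\cF_j$, generate the phase from independent inputs, one per vertex. The input of a vertex contains its label, its seed bit, its coin, and uniform variables that decide its edges to earlier vertices of the phase. By Lemma \ref{lem:inst}, resampling the input of $v$ changes $(\tau_u,z_u)$ only for $u$ within distance $K+2R+1$ of $v$ in the old or the new graph. The Efron--Stein inequality and Lemma \ref{lem:tree} show that $z^\sharp$ has conditional variance $O(1/n)$. Together with \eqref{eq:hand}, this proves the first claim.

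For the second, the event $\omega\le Cn^{-1/2}$ has probability at least $1/2$ for a suitable $C$. On this event, condition on the graph, labels and seeds up to the end of $A_j$. The bits $z_u$ are independent with variances at least $3/4$. By the Berry--Esseen theorem, for any fixed $B'$, two given coordinates of $z^\sharp$ differ by at least $B'n^{-1/2}$ with probability bounded below. Given this, the error in \eqref{eq:hand} is at most $C_0n^{-1/2}$ with probability at least $1/2$, where $C_0$ does not depend on $B'$. Take $B'$ large.
\end{proof}

By \eqref{eq:gamma} and coefficientwise convergence, every sufficiently small $m_0>0$ satisfies, for large $n$,
\begin{equation}\label{eq:expand}
\|F_n(\chi^\circ)\|\ge(1+\delta/2)\|\chi\|\qquad\text{whenever }\|\chi\|\le m_0 .
\end{equation}
Since the maps $F_n$ are uniformly Lipschitz on bounded sets,
\begin{equation}\label{eq:rec}
\chi_{j+1}^\circ=F_n(\chi_j^\circ)+\zeta_{j+1},\qquad\|\zeta_{j+1}\|\le C(|e_{j+1}|+|\bar\chi_j|).
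\end{equation}

\begin{lemma}\label{lem:escape}
Starting from any phase and any past, with probability $1-o(1)$ some phase $j$ among the next $C\log n$ has $\|\chi_j\|\ge m_0$.
\end{lemma}

\begin{proof}
Fix a large $B$. By Lemma \ref{lem:step}, with probability $1-o(1)$ one of the next $\log n$ phases has $\|\chi_j\|\ge Bn^{-1/2}$ and $|\bar\chi_j|\le C_0n^{-1/2}$. Let $j$ be the first such phase, and put $q=1+\delta/4$. By Chebyshev's inequality, with conditional probability at least $1-CB^{-2}\sum_{i\ge0}q^{-2i}$,
\[
\|\zeta_{j+i+1}\|\le\tfrac\delta4\,Bq^in^{-1/2}\qquad\text{for all }i\ge0 .
\]
On this event, \eqref{eq:expand} and \eqref{eq:rec} give $\|\chi_{j+i}\|\ge Bq^in^{-1/2}$ by induction, until $m_0$ is exceeded. That takes at most $1+\log n/(2\log q)$ phases. Let $n\to\infty$ and then $B\to\infty$.
\end{proof}

We also use the following consequence of Lemma \ref{lem:step}. In any given run of $O(\log n)$ phases, with probability $1-O(n^{-1/2}\log n)$,
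\begin{equation}\label{eq:small}
|\bar\chi_j|+\|\zeta_{j+1}\|=O(n^{-1/4})\qquad\text{for every phase $j$ of the run after the first.}
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

Write $\chi_j^\circ(i)=m_ji$ and $F(m)=(1+\delta)\Psi(m)/\gamma$. By Lemma \ref{lem:amp}, the cubic coefficient of $\Psi$ is negative. Choose $m_1\in(0,1)$ so that on $(0,m_1]$ the function $\Psi$ increases and $\Psi(m)/m$ strictly decreases. Then choose $\delta$ so small that
\[
\beta:=(1+\delta)(1-c_1m_1^2/\gamma)<1 .
\]
We have $|F(m)|\le\beta|m|$ for $|m|\ge m_1$. Also $F$ has a unique fixed point in $(0,m_1)$, which we take as $m_*$. Choose $m_0<m_*$ satisfying \eqref{eq:expand}. The increasing map $F$ sends $[m_0,m_1]$ into its interior, and its iterates converge to $m_*$ uniformly there.

Consider a run of $C'\log n$ phases ending at phase $j$, with $C'$ large. By \eqref{eq:rec} and \eqref{eq:small}, with probability $1-o(1)$ we have $m_{i+1}=F(m_i)+o(1)$ uniformly after the first phase of the run. After a bounded number of phases $|m_i|\le m_1$, and this persists. By Lemma \ref{lem:escape}, $|m_i|$ then enters $[m_0,m_1]$ within $C\log n$ phases. It stays there, and after $\log n$ further phases it stays within $o(1)$ of $m_*$. Therefore
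\begin{equation}\label{eq:lock}
|m_j|\to m_*\quad\text{and}\quad\bar\chi_j\to0\qquad\text{in probability, uniformly over }j\ge C'\log n .
\end{equation}

Choose $J$ with $JL\ge\Delta_0$, where $\Delta_0$ comes from Lemma \ref{lem:robust} with $m=m_*$ and $\eta=\varepsilon/3$. Choose $K'$ with $\int_0^1\P_y(|\cC^{2JL}|>K')\,dy\le\varepsilon$.

Take any sequence $t\ge Cn\log n$. For large $C$, the decoder in use at step $t$ started in a phase $j\ge C'\log n$. Pass to a subsequence along which its age $(t-jLn)/n$ tends to some $\Delta\in[JL,2JL]$. We have
\[
2Q_{n,t}-1\ge\E\Big[\sgn(m_j)\,\frac1n\sum_{v\in V(t)}\E[\tau_v\sgn M_v\mid\cF_j]\Big].
\]
By Lemma \ref{lem:inst} and \eqref{eq:lock}, replacing $\chi_j$ by the channel $i\mapsto\sgn(m_j)m_*i$ changes the right side by $o(1)$. Since $M_v$ is odd in the seed bits, the sign of $m_j$ then cancels. The decoder is now matched to its seeds, so the right side converges to
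\[
\int_0^1\E_y\big[\,|Y^{\Delta,m_*}|\,\ind\{|\cC^\Delta|\le K'\}\big]\,dy\ \ge\ (1-\varepsilon)(2\sQ_{R,D}-1)-\varepsilon .
\]
Hence $\liminf Q_{n,t}\ge\sQ_{R,D}-\varepsilon$.\qed

\subsection{Proof of Theorem \ref{thm:k}}

Choose $L,K$ in the two-community model with the same $d,\theta$. Run \algo\ with $\delta=1$, $J=1$ and $K'=2L+2$, and use the linear rule in the decoders as well. Report the two signs as two of the $k$ labels.

Since $\theta>0$, the labels on a tree can be generated as follows. Keep each edge with probability $\theta$, and give the resulting clusters independent uniform labels. The function $\sgn M_o$ is nondecreasing in the seed bits. Condition on the cone, the clusters, and the labels outside the cluster of the root. Then the mean of $\sgn M_o$ is a nondecreasing function of $\chi(\tau_o)$. With positive probability, the cone is a path within the cap whose only seed is its endpoint. If that path has length $\ell$, the mean of $\sgn M_o$ given the cone and $\tau_o$ is $\bar\chi+\theta^\ell\chi^\circ(\tau_o)$. So for the pilot, and for a decoder of any limiting age in $[L,2L]$, there is $c>0$ with
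\begin{equation}\label{eq:mono}
\E_\chi[\sgn M_o\mid\tau_o=i]-\E_\chi[\sgn M_o\mid\tau_o=i']\ge c\,(\chi(i)-\chi(i'))\qquad\text{whenever }\chi(i)\ge\chi(i').
\end{equation}

Consider a run of $C'\log n$ phases on which \eqref{eq:small} holds. By \eqref{eq:mono}, $\|\chi_{j+1}\|\ge c_2\|\chi_j\|-o(1)$ for some $c_2\in(0,1)$. By Lemma \ref{lem:escape}, $\|\chi_j\|$ reaches $m_0$ with probability $1-o(1)$. It then stays above $c_2m_0/2$. Indeed, from above $m_0$ it cannot fall that far in one phase, and between $c_2m_0/2$ and $m_0$ it increases by \eqref{eq:expand}.

Let $\chi_j$ be the channel of the decoder in use. Match the output $+1$ to a label that maximizes $\chi_j$, and the output $-1$ to a label that minimizes it. Along any subsequence on which the age of the decoder converges, Lemma \ref{lem:inst} and \eqref{eq:mono} give accuracy at least $(1+c\,c_2m_0/2)/k-o(1)$. So no sequence of times $t\ge Cn\log n$ has accuracy tending to $1/k$.\qed

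\section{Analysis of the thresholds}

We prove Theorem \ref{thm:thr}. Let $\cC_1$ be the cone for $R=D=1$. Let $\cC_\infty$ be the set of endpoints of paths $o=v_0,\dots,v_\ell$ with
\[
T_{v_j}\le0\ \text{ for all }j,\qquad T_{v_j}<T_{v_i}+1\ \text{ for all }i<j .
\]
When $D=1$, an edge is refreshed only while both its ends are present. So every cone with $D=1$ lies in $\cC_\infty$.

Conversely, a path of length $\ell\le h$ in $\cC_\infty$ is causal for $(R,D)=(h,1)$. To see this, take $t_i=\max(T_{v_{i-1}},\dots,T_{v_\ell})$. These times are nonincreasing and at most $0$. The update ball of the vertex that attains the maximum contains $v_{i-1}$ and $v_i$. The same times show that a path of length at most $h$ in $\cC_*$ is causal for $(R,D)=(h,h)$.

\subsection{Growth rates}

Both $\cC_1$ and $\cC_\infty$ are branching processes with Poisson offspring and types in $[0,1]$. The type of the root is its age.

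In $\cC_1$, an edge is refreshed only at its creation. The type of a vertex is its age when the edge to its parent is created. A vertex of type $y$ has Poisson$(d)$ older children of uniform type, and Poisson$(dy)$ younger children of type $0$.

In $\cC_\infty$, give $v_j$ the type $q-T_{v_j}$, where $q=\min\{0,\,1+\min_{i\le j}T_{v_i}\}$. If this type is $y$, the admissible children arrive in $(q-1-y,q)$. Those in $(q-1,q)$ have uniform type, and the others have type $1$.

So the mean operator is $f\mapsto d\int_0^1f+d\,y\,f(y_0)$, with $y_0=0$ for $\cC_1$ and $y_0=1$ for $\cC_\infty$. On the pair $(\int f,\,f(y_0))$ it acts as $dW$, where
\[
W=\begin{pmatrix}1&1/2\\1&y_0\end{pmatrix}.
\]
The Perron eigenvalue $\varrho$ of $W$ is $(1+\sqrt3)/2$ for $\cC_1$ and $1+1/\sqrt2$ for $\cC_\infty$. The reciprocals are $\sqrt3-1$ and $2-\sqrt2$.

Let $\mu_h$ be the expected number of vertices at depth $h$ when the root has age $0$. In these two cases $\mu_h^{1/h}\to d\varrho$. For $\cC_*$, $\mu_h$ is $(2d)^h$ times the probability that a walk with steps uniform on $(-1,1)$ stays nonpositive for $h$ steps. By Sparre Andersen's theorem \cite[Chapter XII]{Feller}, this probability is $\binom{2h}{h}4^{-h}$. So the same limit holds with $\varrho=2$.

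\subsection{At and below the thresholds}

For $\cC_1$ or $\cC_\infty$, let $f(y)=\E_yX^2$ and suppose $\int f>0$. Write $y_c$ for the types of the children of the root. By Lemma \ref{lem:order},
\[
f(y)\le\E_y\min\Big\{1,\ \theta^2\sum_cf(y_c)\Big\}<\lambda\Big(\int f+yf(y_0)\Big).
\]
The second inequality is strict because the Poisson sum is unbounded. Thus the vector $(\int f,f(y_0))$ is coordinatewise strictly smaller than its image under $\lambda W$. Pairing with the positive left eigenvector of $W$ gives $\lambda\varrho>1$.

For $\cC_*$, iterating Lemma \ref{lem:order} bounds $\E_yX^2$ by $(2\lambda)^h$ times the probability that the walk started at $-y$ stays nonpositive for $h$ steps. This tends to $0$ when $\lambda\le1/2$. The three ``only if'' statements follow.

\subsection{Above the thresholds}

Suppose $\lambda\varrho>1$, and choose $h$ with $\theta^{2h}\mu_h>1$. Treat the arrival time of the root as the present, and take the paths of length $h$ counted by $\mu_h$. Repeat this from each endpoint, treating its own arrival time as the present. The endpoints form a Galton--Watson process with mean $\mu_h$.

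The concatenated paths are causal for $(R,D)=(1,1)$, $(h,1)$ and $(h,h)$ respectively. Indeed, the last edge of a block is refreshed no earlier than the arrival of its endpoint, and all refresh times of the next block are no later.

A Galton--Watson tree with mean $\mu>1$ has branching number $\mu$ almost surely on survival \cite{Lyons}. Keeping every $h$th level of a tree raises its branching number to the power $h$. So with positive probability the cone has branching number at least $\mu_h^{1/h}>\theta^{-2}$. On any tree with branching number above $\theta^{-2}$, the limiting posterior mean of the root is not identically zero \cite[Theorem 1.1]{EKPS}. (For $\theta<0$, first flip the labels at odd depths.) The three ``if'' statements follow.

\subsection{Comparison of accuracies}

We show that $\sQ_{1,1}>\sQ_{\rm stat}$ when $\lambda>\sqrt3-1$. Only the case $\lambda>1$ remains. The paths from the root with decreasing arrival times form a Poisson$(d)$ Galton--Watson tree inside $\cC_1$. Independently, the root has Poisson$(dy)$ younger children in $\cC_1$, each carrying another such tree. Given that there are $\nu$ of them, the accuracy obtained from these trees is nondecreasing in $\nu$. It equals $\sQ_{\rm stat}<1$ for $\nu=0$, and tends to $1$ as $\nu\to\infty$. This proves the strict inequality.

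Finally, $\sQ_{R,R}$ is nondecreasing in $R$ and at most $\sQ_*$. The claimed limit is therefore immediate if $\lambda\le1/2$. Otherwise fix $R_0$ with $\sQ_{R_0,R_0}>1/2$, and let $s_0>0$ be the corresponding value of $\varphi(0)$.

For $h\ge R_0$, the cone with $R=D=h$ contains $\cC_*$ up to depth $h$. Below each vertex $w$ of $\cC_*$ at depth $h$, it also contains the $(R_0,R_0)$-cone of $w$ at time $T_w$, computed in $\T_w$. Let $Y_w$ be the limiting posterior mean from that cone. Then $\E[\,|Y_w|\mid\cS_h]=s_0$. By \eqref{eq:base}, $Y_w\succeq s_0X_w$ given $\cS_h$, where $X_w$ and $\cS_h$ refer to $\cC_*$. Apply Lemma \ref{lem:gain} to $\cC_*$ on each of the $h$ levels. For every $\eta>0$ and all large $h$ we obtain
\[
2\sQ_{h,h}-1\ge(1-3\eta)(2\sQ_*-1).
\]
This completes the proof of Theorem \ref{thm:thr}.\qed

\end{document}
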